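# How far can ranks attenuate nonsense correlation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spearman's rho between independent Brownian motions has a smaller variance than Pearson's correlation. We determine how much of this advantage remains for correlations near one when one of the paths is held fixed. For almost every such path, the conditional probability that rho exceeds $1-\varepsilon$ is $\exp[-\{3/2+o(1)\}(\int\ell^2)^2/\varepsilon]$, where $\ell$ is the local time of the path. The ratio of this exponent to Pearson's is the Pitman efficiency of the Wilcoxon test at the density $\ell$, and its distribution has support $[108/125,\infty)$. Ranking can therefore make extreme nonsense correlation exponentially more likely, and the Hodges–Lehmann constant is the sharp limit of the loss. The exact formula extends to scores with a continuous derivative on $[0,1]$ that is positive in the interior. For normal scores we prove an upper bound, which shows that their conditional tail is almost surely lighter than Pearson's. For Kendall's tau, and for the unconditional laws of rho and tau, we find the order of the exponent.

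## 1 Introduction

Two unrelated random walks can appear almost perfectly correlated, as Yule [15] observed. In the Brownian limit, Pearson's coefficient has variance about $0.241$ [6]. Pillai [12] recently found its density, which behaves like $\pi^{1/2}\varepsilon^{-2}\exp\{-\pi(2\varepsilon)^{-1/2}\}$ at distance $\varepsilon$ from an endpoint.

Xie and Zhu [14] asked whether passing to ranks weakens the phenomenon. They identified the Brownian limits of Spearman's rho and Kendall's tau and obtained the smaller variances $0.222$ and $0.108$. Their Theorem 4 shows that these limits come arbitrarily close to $\pm1$ with positive probability, but gives no rate. Zhu and Xie [16] prove a full-support result for distance correlation. We know of no earlier endpoint rate for a Brownian rank correlation.

We mainly study the endpoint probability given one of the two paths. This probability matters when an observed series is screened against many unrelated candidates. The closest probabilistic work is that of Dereich [4] and Dereich and Lifshits [5] on Gaussian small balls with random centres. A Pearson correlation near one places one path near an affine image of the other, so it is within reach of such calculations. A rank correlation near one allows any increasing transformation, including one whose slope oscillates on the scale of the ball's radius. The main difficulty is to prove that these transformations bring no gain.

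We obtain three groups of results, all for the Brownian limits and on the logarithmic scale. The first is the exact conditional exponent for Spearman's rho and other smooth scores. The second is a comparison with Pearson's coefficient, which turns out to be governed by the efficiency bounds of Hodges and Lehmann [9] and Chernoff and Savage [3]. The third gives matching orders for Kendall's tau and for the unconditional probabilities in [14].

Section 2 states the exponent and Section 3 makes the comparison. Section 4 treats the remaining rates, and Section 5 lists open questions. All proofs are in the supplementary sections at the end.

## 2 The conditional endpoint exponent

### 2.1 Model and statistics

Let $X,Y$ be independent standard Brownian motions on $[0,1]$, and write $\mathrm{pr}_Y$ for probability given $Y$. For a path $f$, put $F_f(z)=\int_0^1 1\{f_t\le z\}\,dt$. The local time $\ell=F_Y'$ is almost surely continuous, and is positive exactly on the interior of the range of $Y$ [13].

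A *score* is a function $a\in C^1(0,1)$ with $a'>0$, $\int a=0$ and $\int a^2=1$. It is *regular* if $a'$ extends continuously to $[0,1]$. The associated rank correlation is
$$
\rho_a=\int_0^1 a\{F_X(X_t)\}\,a\{F_Y(Y_t)\}\,dt .
$$
Both rank processes are uniformly distributed under $dt$, so
$$
2(1-\rho_a)=\int_0^1\big[a\{F_X(X_t)\}-a\{F_Y(Y_t)\}\big]^2dt. \tag{1}
$$
Spearman's $\rho$ has the regular score $12^{1/2}(u-1/2)$. The normal-scores coefficient $\rho_N$ has $a=\Phi^{-1}$, which is not regular. Kendall's coefficient is
$$
\tau=\mathcal T(X,Y)=\int_0^1\!\!\int_0^1\operatorname{sgn}(X_t-X_{t'})\operatorname{sgn}(Y_t-Y_{t'})\,dt\,dt'.
$$
By [14, Theorem 1], $(\rho,\tau)$ is the limit in law of the sample coefficients of two independent walks with independent, identically distributed, continuous, centred, finite-variance increments. We write $r$ for the Pearson correlation of $X$ and $Y$, and $V=\int_0^1(Y_t-\int Y)^2dt$.

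### 2.2 An exact exponent

Define
$$
J_a=\int_{\{\ell>0\}} a'\{F_Y(z)\}\,\ell(z)^2\,dz\in(0,\infty].
$$

**Theorem 1.** *For every score $a$, almost surely,*
$$
\limsup_{\varepsilon\downarrow0}\ \varepsilon\log \mathrm{pr}_Y(\rho_a>1-\varepsilon)\le-\frac{J_a^2}{8}.
$$
*If $a$ is regular, the limit exists almost surely and equals $-J_a^2/8$. In particular,*
$$
\lim_{\varepsilon\downarrow0}\ \varepsilon\log \mathrm{pr}_Y(\rho>1-\varepsilon)=-\frac32\Big\{\int\ell(z)^2dz\Big\}^2 .
$$

Spearman's exponent thus depends on the observed path only through its self-intersection local time. Replacing $X$ by $-X$ gives the same statements at $-1$.

## 3 The limits of attenuation

### 3.1 Comparison with Pearson's coefficient

The benchmark follows from a random-centre calculation of the type in [4].

**Proposition 1.** *Almost surely, $\varepsilon\log\mathrm{pr}_Y(r>1-\varepsilon)\to-1/(8V)$ as $\varepsilon\downarrow0$.*

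The ratio of Spearman's exponent to Pearson's is therefore
$$
\operatorname{eff}(\ell)=12V\Big(\int\ell^2\Big)^2 .
$$
Since $V$ is the variance of the density $\ell$, this is the classical formula for the efficiency of the Wilcoxon test relative to the $t$ test.

**Theorem 2.** *(i) Almost surely,*
$$
\lim_{\varepsilon\downarrow0}\frac{\log\mathrm{pr}_Y(\rho>1-\varepsilon)}{\log\mathrm{pr}_Y(r>1-\varepsilon)}=\operatorname{eff}(\ell)\ge\frac{108}{125}.
$$
*The support of the law of $\operatorname{eff}(\ell)$ is $[108/125,\infty)$.*

*(ii) Almost surely,*
$$
\liminf_{\varepsilon\downarrow0}\frac{\log\mathrm{pr}_Y(\rho_N>1-\varepsilon)}{\log\mathrm{pr}_Y(r>1-\varepsilon)}>1 .
$$

For a set of observed paths of positive probability, an extreme Spearman correlation is exponentially more likely than an equally extreme Pearson correlation. With normal scores, the opposite holds for almost every path.

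### 3.2 The best of many unrelated series

**Corollary 1.** *Correlate $Y$ with $p$ Brownian motions that are independent of one another and of $Y$. As $p\to\infty$, in probability,*
$$
(\log p)\Big(1-\max_{j\le p}\rho^{(j)}\Big)\to\frac32\Big(\int\ell^2\Big)^2,\qquad
(\log p)\Big(1-\max_{j\le p}r^{(j)}\Big)\to\frac1{8V}.
$$

Indeed, the coefficients are independent given $Y$. If $c_0$ denotes the claimed limit, each exceeds $1-c/\log p$ with conditional probability $p^{-c_0/c+o(1)}$. The probability that at least one does so tends to one for $c>c_0$ and to zero for $c<c_0$.

## 4 Kendall's tau and unconditional rates

Write $f\asymp g$ if $f/g$ stays between two positive constants as $\varepsilon\downarrow0$.

**Theorem 3.** *(i) Almost surely, $-\log\mathrm{pr}_Y(\tau>1-\varepsilon)\asymp\varepsilon^{-2}$, with constants depending on $Y$.*

*(ii) Without conditioning, $-\log\mathrm{pr}(\rho>1-\varepsilon)\asymp\varepsilon^{-1/2}$ and $-\log\mathrm{pr}(\tau>1-\varepsilon)\asymp\varepsilon^{-1}$.*

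Fixing one path squares the order of each exponent. When both paths are free, they can agree by following a steep common trend. When one is fixed, the other must reproduce its fine fluctuations.

## 5 Discussion

The variance reduction found in [14] does not give uniform protection against extreme nonsense correlation. Given one Brownian path, Spearman's exponent can fall short of Pearson's by any proportion below $13.6\%$, and by no more. Normal scores remove this loss.

We have not identified the constants in Theorem 3 or proved equality in Theorem 1 for normal scores. It also remains to find how fast $\varepsilon$ may decrease with the length of a discrete walk while the Brownian exponents stay valid.

## Supplementary material

### S1 Notation and an averaging lemma

Put $B=2^{1/2}Y$, which changes none of the correlations. Extend $B$ to a two-sided Brownian motion with variance rate two, independent of $X$. Let $F$ and $L=F'$ be its occupation distribution function and density on the time interval $[0,1]$. Set
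$$
w=a'(F)L,\qquad \kappa=\int wL\,dz=\int_0^1w(B_t)\,dt=2^{-1/2}J_a .
$$
The exponent in Theorem 1 is then $\kappa^2/4$.

Limits in S1–S4 are taken along $\Lambda=\exp(k^{1/2})$, $k\to\infty$, with $\theta=v\Lambda$ for positive rational $v$. Moment bounds that decay like a power of $\Lambda$ then give almost sure convergence by the Borel–Cantelli lemma. Consecutive values of $\Lambda$ have ratio tending to one. By monotonicity, it therefore suffices to consider $\varepsilon$ proportional to a fixed negative power of $\Lambda$.

Smooth $B$ by setting
$$
m^\theta_t=\frac\theta2\int e^{-\theta|t-u|}B_u\,du,\qquad
h^\theta_t=\dot m^\theta_t=\frac\theta2\int e^{-\theta|t-u|}dB_u .
$$
Then
$$
\dot h^\theta_t=\theta^2(m^\theta_t-B_t)=\frac{\theta^2}2\int\operatorname{sgn}(u-t)e^{-\theta|t-u|}dB_u.
$$
For $\lambda\in\{1,2/3\}$, define $g_\lambda=\theta^{-1/2}h^{\lambda\theta}$ and $d_\lambda=\theta^{-3/2}\dot h^{\lambda\theta}$. These four processes form a stationary centred Gaussian vector $\xi_t$ whose marginal law does not depend on $\theta$. The Itô isometry gives
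$$
\mathrm E g_\lambda^2=\lambda/2,\qquad \mathrm E d_\lambda^2=\lambda^3/2,\qquad \mathrm E g_1g_{2/3}=2/5, \tag{2}
$$
together with $\operatorname{cov}(\xi_t,\xi_{t'})=O(e^{-\theta|t-t'|/2})$ and $\operatorname{cov}(\xi_u,B_t-B_{t'})=O(\theta^{-1/2})$.

We need one Fourier estimate. Let $\Gamma$ be a stationary centred process, jointly Gaussian with $B$. Suppose that, for some $\mu=O(1)$,
$$
\operatorname{cov}(\Gamma_t,\Gamma_{t'})=O(\mu^2e^{-\theta|t-t'|/2}),\qquad
\operatorname{cov}(\Gamma_u,B_t-B_{t'})=O(\mu\theta^{-1/2}).
$$
Then, for $|\omega|=O(\theta^{1/2})$ and any interval $S\subseteq[0,1]$,
$$
\mathrm E\Big|\int_S(e^{i\Gamma_t}-\mathrm Ee^{i\Gamma_t})e^{i\omega B_t}dt\Big|^2=O(\mu^2/\theta). \tag{3}
$$
To see this, put $c=\operatorname{cov}(\Gamma_t,\Gamma_{t'})$ and $b_u=\omega\operatorname{cov}(\Gamma_u,B_t-B_{t'})$. When the square is expanded, the integrand at $(t,t')$ has expectation
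$$
e^{-\operatorname{var}\Gamma_0-\omega^2|t-t'|}\big\{e^{b_{t'}-b_t}(e^c-1)+(e^{-b_t}-1)(e^{b_{t'}}-1)\big\}.
$$
Its modulus is at most $C\mu^2\{e^{-\theta|t-t'|/2}+\theta^{-1}\omega^2e^{-\omega^2|t-t'|}\}$. Integration gives (3).

For a measurable function $f(y,\xi)$, define
$$
Af(z)=\theta^{1/2}\int_0^1 f\{\theta^{1/2}(z-B_t),\xi_t\}\,dt,\qquad \bar f=\mathrm E\int f(y,\xi_0)\,dy .
$$

**Lemma 1.** *(i) If $u$ is measurable with polynomial growth, then almost surely $u(\xi_\cdot)\to \mathrm Eu(\xi_0)$ weakly in $L^2(0,1)$.*

*(ii) Let $\mathcal F$ be a family of measurable functions indexed by a compact metric space and continuous in the index at every $(y,\xi)$. Suppose that $\int\sup_{\mathcal F}|f(y,\xi)|\,dy$ has polynomial growth in $\xi$. Then almost surely $\sup_{\mathcal F}|Af-\bar fL|\to0$ in $L^1_{\rm loc}(dz)$.*

*Proof.* (i) The correlation between square-integrable functions of two jointly Gaussian vectors is at most their first canonical correlation [10]. Hence the integrals of $u(\xi_t)$ and $u(\xi_t)^2$ over an interval have variance $O(1/\theta)$. Almost surely, the integrals over rational intervals converge and the $L^2$ norms are bounded. This proves (i).

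(ii) First take a single function $f=\chi(y)e^{iu\cdot\xi}$, where $\chi$ is a Schwartz function with compactly supported Fourier transform. By Plancherel's theorem and (3),
$$
\mathrm E\|Af-(\mathrm Ee^{iu\cdot\xi_0})A\chi\|_2^2=O(\theta^{-1/2}).
$$
Also $A\chi(z)=\int\chi(y)L(z-\theta^{-1/2}y)\,dy\to L(z)\int\chi$ uniformly. The claim therefore holds for this $f$.

Linear combinations of such functions are dense in $L^1\{dy\otimes\operatorname{law}(\xi_0)\}$. For the remainder $f_0$ of an approximation, part (i) gives
$$
\|Af_0\|_1\le\int_0^1\!\!\int|f_0(y,\xi_t)|\,dy\,dt\to\mathrm E\int|f_0(y,\xi_0)|\,dy .
$$
This proves the claim for any single $f$.

For a family, dominated convergence lets us cover the index set by finitely many balls on each of which the pointwise oscillation has arbitrarily small mean integral. Apply the single-function result to the centres and to the oscillations. ∎

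### S2 An inequality at one level

The next lemma rules out any gain from an irregular transformation. The number $s$ will be the slope of the transformation at level $z$, and the bound is uniform in $s$.

Let $I=\phi\circ\Phi^{-1}$, where $\phi=\Phi'$. Fix $\eta>0$. At a level $z$ with $L(z)>0$, put $y_t=\theta^{1/2}(z-B_t)$, and let $\tilde y_t$ be $y_t$ truncated to $[-\eta\theta^{1/2},\eta\theta^{1/2}]$.

Consider a number $s>0$, an absolutely continuous function $U:[0,1]\to(0,1)$, and a function $q>0$ with $\int_0^1q\,dt=L(z)$. Set $\Delta_t=1\{y_t\ge0\}-U_t$ and
$$
\mathcal E(z)=\int_0^1\Big\{\frac{\dot U^2}{2s^2q}+\frac{s^2q^3}{8I(U)^2}+\theta^{3/2}\tilde y\,\Delta\Big\}dt. \tag{4}
$$

**Lemma 2.** *Almost surely there are functions $\operatorname{err}_\theta\to0$ in $L^1_{\rm loc}(dz)$, not depending on $(s,U,q)$, such that*
$$
\frac{\mathcal E(z)}\theta+\frac12\int_0^1g_1^2q\,dt\ge\frac54L(z)-\operatorname{err}_\theta(z). \tag{5}
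$$

*Proof. Step 1: choice of multipliers.* For each $s$ we choose $\lambda\in\{1,2/3\}$, numbers $c,\nu$ and a function $\beta(\xi)\ge0$. With
$$
K=\nu+\tfrac12(c^2s^2g_\lambda^2-g_1^2),
$$
they will satisfy
$$
\frac{32K_+^3}{27s^2}\le\beta^2,\qquad
c\lambda+\nu-\frac{c^2\lambda^3}4-\frac{\mathrm E\beta^2}2\ge\frac54 . \tag{6}
$$

If $s\ge1/2$, put $s_0=\min(s,5/2)$ and take
$$
\lambda=1,\qquad c=1/s,\qquad \nu=3s_0/4,\qquad \beta^2=s_0/2.
$$
Then $K=\nu$, and the first inequality holds. The left side of the second is $c-c^2/4+s_0/2$. For $s\le5/2$ it equals
$$
\frac54+\frac{(c-1)^2(2-c)}{4c}\ge\frac54,
$$
and for $s>5/2$ it is at least $s_0/2=5/4$.

If $s<1/2$, put $u=4s^2<1$, $g=g_{2/3}$ and $M=(30/7)^{1/2}(2g-g_1)$. By (2), $M$ is standard normal. Take
$$
\lambda=\frac23,\qquad c=3,\qquad \nu=\frac{3u}{20},\qquad \beta^2=\frac{2u^2}{125}(1+M^2)^3 .
$$
We have $K\le\nu+u(9g^2/8-g_1^2/2)$ and
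$$
\frac3{20}M^2-\Big(\frac98g^2-\frac12g_1^2\Big)=\frac{(9g-8g_1)^2}{56}\ge0 .
$$
Thus $K\le(3u/20)(1+M^2)$, which gives the first inequality in (6). Since $\mathrm E(1+M^2)^3=28$, the left side of the second is
$$
\frac43+\frac{3u}{20}-\frac{28u^2}{125}\ge\frac43-\frac{37}{500}>\frac54 ,
$$
by concavity on $[0,1]$.

The resulting pairs $(cd_\lambda,\beta)$ belong to a compactly indexed family. The index is $(c,s_0)\in[0,2]\times[1/2,5/2]$ in the first case and $u\in[0,1]$ in the second.

*Step 2: elimination of $q$.* Write $h=h^{\lambda\theta}$. Completing a square and minimizing over $q>0$ give, respectively,
$$
\frac{\dot U^2}{2\theta s^2q}\ge-\frac c\theta h\dot U-\frac12c^2s^2g_\lambda^2q,\qquad
\frac{s^2q^3}{8\theta I(U)^2}-Kq\ge-\theta^{1/2}\beta I(U).
$$
Integrate $h\dot U$ by parts, and use $\int q=L(z)$ and $U=1\{y\ge0\}-\Delta$. With $\alpha=cd_\lambda$, the left side of (5) is at least
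$$
\nu L(z)+\frac c\theta\int_0^1 1\{y_t\ge0\}\dot h\,dt
+\theta^{1/2}\int_0^1\{(\tilde y-\alpha)\Delta-\beta I(U)\}\,dt-o(1). \tag{7}
$$
The last term is the boundary contribution, which is at most $3(|h_0|+|h_1|)/\theta$.

*Step 3: the first integral in (7).* Put $x_t=\theta^{1/2}(z-m_t^{\lambda\theta})=y_t-d_\lambda/\lambda^2$. Add and subtract $\Phi(x_t)$ from the indicator, and integrate $\Phi(x_t)\dot h$ by parts. This gives
$$
\frac1\theta\int_0^11\{y_t\ge0\}\dot h\,dt=Af(z)+o(1),
$$
where
$$
f=\phi(y-d_\lambda/\lambda^2)g_\lambda^2+\big[1\{y\ge0\}-\Phi(y-d_\lambda/\lambda^2)\big]d_\lambda .
$$
By (2), $\bar f=\mathrm Eg_\lambda^2+\mathrm Ed_\lambda^2/\lambda^2=\lambda$. Lemma 1 gives $Af\to\lambda L$ in $L^1_{\rm loc}$.

*Step 4: the second integral in (7).* Let $N$ be an auxiliary standard normal variable and put $\gamma=\alpha+\beta N$. Define
$$
\Psi(y,\xi)=\begin{cases}\mathrm E_N(\gamma-y)_+,&y\ge0,\\ \mathrm E_N(y-\gamma)_+,&y<0.\end{cases}
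$$
For $y\ge0$, integrate $\gamma-y$ over the event $\{N>\Phi^{-1}(U)\}$. For $y<0$, integrate $y-\gamma$ over its complement. In both cases,
$$
(y-\alpha)(1\{y\ge0\}-U)-\beta I(U)\ge-\Psi(y,\xi).
$$
We apply this at $\tilde y$. Since $\Psi(y,\xi)\le\mathrm E_N|\gamma|^3/y^2$,
$$
\Psi(\tilde y,\xi)\le\Psi(y,\xi)+\mathrm E_N|\gamma|^3/(\eta^2\theta).
$$
Throughout the family, $|\gamma|\le C(1+|\xi|)^3(1+|N|)$. By Lemma 1(i), the third term of (7) is therefore at least $-A\Psi(z)-O(\theta^{-1/2})$.

The same bound on $\gamma$ shows that Lemma 1(ii) applies to the family of functions $\Psi$. Their mean integrals are
$$
\bar\Psi=\tfrac12\mathrm E(\alpha^2+\beta^2)=c^2\lambda^3/4+\mathrm E\beta^2/2 .
$$
Substituting in (7) and using (6) proves (5). ∎

### S3 The upper bound in Theorem 1

Fix a path $B$ for which Lemma 2, and Lemma 1(i) for $g_1^2$, hold for all rational $v$. Choose finitely many disjoint compact intervals $S_j$ in $\{L>0\}$ and rationals $0<v_j<\min_{S_j}w$. The supremum of
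$$
\kappa_0=\sum_jv_j\int_{S_j}L
$$
over such choices is $\kappa$.

Choose $\eta>0$ so that the closed $\eta$-neighbourhood of each $S_j$ lies in $\{L>0\}$ and has $w\ge v_j$ on it. Truncate $a$ above and below to obtain a Lipschitz function $a_0$ such that $G=a_0\circ F$ equals $a\circ F$ on these neighbourhoods. Truncation can only decrease the right side of (1).

Set $\varepsilon=\kappa_0/(2\Lambda)$. We will show that
$$
-\log\mathrm{pr}_Y(\rho_a>1-\varepsilon)\ge\Lambda\kappa_0/2-o(\Lambda). \tag{8}
$$
Since $\Lambda\kappa_0/2=\kappa_0^2/(4\varepsilon)$, this proves the upper bound.

*Step 1: fixing the rank transformation.* Let $R=\varepsilon^{-3}$. Call $X$ *good* if $|X|$ and its local time are both bounded by $R$. The strong Markov property makes the tail of the maximal local time submultiplicative. Hence $X$ fails to be good with probability $O(e^{-cR})$ for some $c>0$.

Put $\delta=\varepsilon^{3/4}$ and $\sigma=\delta/R$. Classify good paths by the values of $\lfloor F_X/\delta\rfloor$ on a grid of mesh $\sigma$ covering $[-R,R]$. These values form a nondecreasing sequence, so there are $\exp\{O(\delta^{-1}\log\Lambda)\}=e^{o(\Lambda)}$ classes. Within a class, the functions $F_X$ differ by at most $3\delta$.

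Intersect each class with $\{\rho_a>1-\varepsilon\}$. If all intersections are null, (8) holds. Otherwise let $e^{-H}$ be the largest of their probabilities, and let $Q$ be Wiener measure conditioned on the corresponding set. The relative entropy of $Q$ is $H$. It suffices to show that $H\ge\Lambda\kappa_0/2-o(\Lambda)$.

Under $Q$, let $\tilde X_t=X_t+\sigma N$, with $N$ an independent standard normal variable. Write $P(t,x)$ and $p(t,x)$ for its distribution function and density, and put
$$
\psi(x)=\int_0^1P(t,x)\,dt,\qquad Z_t=F^{-1}\{\psi(\tilde X_t)\}.
$$
Since $\psi(x)=\mathrm E_QF_X(x-\sigma N)$ and $F_X$ is $R$-Lipschitz, we have $|\psi(\tilde X_t)-F_X(X_t)|\le\delta(4+|N|)$. By (1) and $\delta=o(\varepsilon^{1/2})$,
$$
D:=\frac12\mathrm E_Q\int_0^1\{G(Z_t)-G(B_t)\}^2dt\le\varepsilon\{1+o(1)\}. \tag{9}
$$
Let $U(t,z)$ and $q(t,z)$ be the distribution function and density of $Z_t$. The choice of $\psi$ gives $\int_0^1U(t,z)\,dt=F(z)$, and hence
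$$
\int_0^1q(t,z)\,dt=L(z). \tag{10}
$$

*Step 2: a lower bound on the entropy.* By Föllmer's representation [7], $dX_t=b_t\,dt+dW_t$ under $Q$, where $W$ is a Brownian motion and $2H=\mathrm E_Q\int_0^1b_t^2dt$. Itô's formula gives
$$
\dot P-\tfrac12p_x=-\mathrm E_Q\big[b_t\,\sigma^{-1}\phi\{(x-X_t)/\sigma\}\big].
$$
The Cauchy–Schwarz inequality, followed by an integration by parts in the cross term, yields
$$
2H\ge\iint\frac{(\dot P-p_x/2)^2}{p}\,dx\,dt
=\iint\Big(\frac{\dot P^2}{p}+\frac{p_x^2}{4p}\Big)dx\,dt+\Big[\int p\log p\,dx\Big]_{t=0}^{t=1}.
$$
This splitting into kinetic energy and Fisher information is familiar from the theory of Schrödinger bridges [2]. Here $p$ is a mixture of normal densities with variance $\sigma^2$ and means in $[-R,R]$. This justifies the calculation and makes the last term $O\{\log(R/\sigma)\}=O(\log\Lambda)$.

Next put $\zeta=\Phi^{-1}(P)$, so that $\zeta_x=p/I(P)$. Concavity of $I$ gives $\zeta_x\le1/\sigma$. There are therefore no boundary terms in
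$$
2\int p_x\zeta\zeta_x\,dx=\int(p^2)_x\frac{\zeta}{\phi(\zeta)}\,dx=-\int(1+\zeta^2)\zeta_x^2\,p\,dx .
$$
Expanding $\int(p_x/p+\zeta\zeta_x)^2p\,dx\ge0$ now gives
$$
\int\frac{p_x^2}{p}\,dx\ge\int\frac{p^3}{I(P)^2}\,dx,
$$
a one-dimensional case of an inequality of Kolesnikov [11].

Change variables to $z=F^{-1}\{\psi(x)\}$. The slope $s(z)=dz/dx$ is positive and does not depend on $t$, and $p=sq$. We obtain
$$
H+O(\log\Lambda)\ge\int_{\{L>0\}}\int_0^1\Big\{\frac{\dot U^2}{2s^2q}+\frac{s^2q^3}{8I(U)^2}\Big\}dt\,dz. \tag{11}
$$

*Step 3: summation over levels.* The fundamental theorem of calculus gives
$$
D=\int\!\!\int_0^1G'(z)\{G(z)-G(B_t)\}\,[1\{B_t\le z\}-U(t,z)]\,dt\,dz .
$$
The integrand is nonnegative. For $z\in S_j$ and $\theta=v_j\Lambda$, it is at least $\Lambda^{-2}\theta^{3/2}\tilde y_t\Delta_t$. Combining this with (10), (11) and Lemma 2 gives
$$
H+\Lambda^2D\ge\Lambda\sum_jv_j\Big\{\frac54\int_{S_j}L-\frac12\int_0^1g_1^2\,Q(Z_t\in S_j)\,dt\Big\}-o(\Lambda), \tag{12}
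$$
where $g_1$ in the $j$th term is formed with $\theta=v_j\Lambda$.

The function $G$ is nondecreasing, and strictly increasing near $S_j$. Also $B$ spends zero time at the endpoints of $S_j$. Thus (9) implies $Q(Z_t\in S_j)\to1\{B_t\in S_j\}$ in $L^2(0,1)$. By Lemma 1(i), $g_1^2\to1/2$ weakly, so the last integral in (12) tends to $\frac12\int_{S_j}L$.

It follows that $H+\Lambda^2D\ge\Lambda\kappa_0-o(\Lambda)$. Since $\Lambda^2D\le\Lambda\kappa_0/2+o(\Lambda)$, we obtain (8). ∎

### S4 The lower bound in Theorem 1

If a law $Q$ has relative entropy $H$ with respect to a law $P_0$, then every event $E$ with $Q(E)>0$ satisfies the standard bound
$$
\log P_0(E)\ge-(H+\log2)/Q(E). \tag{13}
$$

*Step 1: a path that tracks $B$.* Let $v(t)>0$ be a step function with rational values and break points, and put $\theta=\theta(t)=v(t)\Lambda$. With $W$ a two-sided standard Brownian motion independent of $B$, let $X$ now solve
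$$
dX_t=b_t\,dt+dW_t,\qquad b_t=h_t^\theta+\theta(m_t^\theta-X_t),\qquad X_0=0 .
$$
Let $Q$ be the law of $X$ given $B$.

On each interval where $v$ is constant, the same equation is solved by $X^\circ=m^\theta+O^\theta$, where $O_t^\theta=\int_{-\infty}^te^{-\theta(t-u)}dW_u$. There $X^\circ-B$ is stationary Gaussian, with variance $1/\theta$ and correlations $O(e^{-\theta|t-t'|/2})$. The difference $X-X^\circ$ starts each interval with $L^2$ norm $O(\Lambda^{-1/2})$ and decays at rate $\theta$. Hence
$$
\mathrm E\int_0^1|X-X^\circ|\,dt=O(\Lambda^{-3/2}),\qquad \mathrm E\int_0^1(X-X^\circ)^2dt=O(\Lambda^{-2}). \tag{14}
$$

Now $b=h^\theta-\theta O^\theta-\theta(X-X^\circ)$. Its first two terms are independent, and each has variance $\theta/2$. Put $e=X-B$. By (14) and the argument for Lemma 1(i), almost surely
$$
H=\frac12\mathrm E\Big(\int_0^1 b^2dt\,\Big|\,B\Big)\sim\frac\Lambda2\int_0^1v\,dt,\qquad
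\Lambda\int_0^1\chi e^2dt\to\int_0^1\frac\chi v\,dt \tag{15}
$$
for every bounded measurable $\chi$. Also $\Lambda\int e^4dt\to0$ almost surely, since $\mathrm Ee_t^4=O(\Lambda^{-2})$.

*Step 2: the occupation distributions are much closer than the paths.* We claim that
$$
\mathrm E\|F_X-F\|_2^2=O(\Lambda^{-3/2}). \tag{16}
$$
We have $\|F_X-F_{X^\circ}\|_2^2\le\|F_X-F_{X^\circ}\|_1\le\int|X-X^\circ|\,dt$, which is covered by (14). By Plancherel's theorem,
$$
\|F_{X^\circ}-F\|_2^2=\frac1{2\pi}\int\omega^{-2}\Big|\int_0^1(e^{i\omega X_t^\circ}-e^{i\omega B_t})\,dt\Big|^2d\omega .
$$
Treat separately each time interval on which $v$ is constant.

For $|\omega|\le\theta^{1/2}$, apply (3) with $\Gamma=\omega(X^\circ-B)$ and $\mu=|\omega|\theta^{-1/2}$. Use also $|\mathrm Ee^{i\Gamma_t}-1|\le\omega^2/\theta$ and $\mathrm E|\int e^{i\omega B_t}dt|^2\le2/\omega^2$. The inner integral then has second moment $O(\omega^2/\theta^2)$.

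For $|\omega|>\theta^{1/2}$, a direct calculation gives
$$
\theta\operatorname{var}(X_t^\circ-X_{t'}^\circ)=2x-2+(2+x)e^{-x}\ge x,\qquad x=\theta|t-t'|.
$$
The second moment is therefore $O(\omega^{-2})$. Each frequency range contributes $O(\theta^{-3/2})$, which proves (16).

Both distribution functions are continuous, so $\int(F_X-F)^2\,d(F_X-F)=0$. Consequently, almost surely,
$$
\int_0^1\{F_X(X_t)-F(X_t)\}^2dt=\int(F_X-F)^2L\,dz=o(1/\Lambda). \tag{17}
$$

*Step 3: conclusion.* A regular score $a$ is Lipschitz, and $a\circ F$ has the bounded, uniformly continuous derivative $w$. For every $\eta>0$, therefore,
$$
|a\{F(X_t)\}-a\{F(B_t)\}-w(B_t)e_t|\le\eta|e_t|+C_\eta e_t^2 .
$$
Equations (1), (15) and (17) now give, almost surely,
$$
2\Lambda(1-\rho_a)\to c_v:=\int_0^1\frac{w(B_t)^2}{v(t)}\,dt.
$$
Take $\varepsilon=(1+\eta)c_v/(2\Lambda)$. For almost every $B$, $Q(\rho_a>1-\varepsilon)\to1$. Apply (13) and let $\eta\downarrow0$ to obtain
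$$
\liminf_{\varepsilon\downarrow0}\ \varepsilon\log\mathrm{pr}_Y(\rho_a>1-\varepsilon)\ge-\frac{c_v}4\int_0^1v\,dt .
$$
This holds simultaneously for the countably many step functions $v$. Choose them to approach $w(B_t)$ uniformly from above. The right side tends to $-\kappa^2/4$. ∎

### S5 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* For the lower bound, use S4 with $v=1$. The variance of the path $X$ over time tends to $2V$, so
$$
1-r^2\le\{1+o(1)\}\frac{\|e\|_2^2}{2V}.
$$
Since $r\to1$, (15) gives $1-r\le\{1+o(1)\}/(4V\Lambda)$, while $H\sim\Lambda/2$. Now apply (13).

For the upper bound, let $\bar X,\bar Y$ be the centred paths. In the basis $2^{1/2}\cos(\pi jt)$, their coefficients are $x_j/(\pi j)$ and $y_j/(\pi j)$, with all $x_j,y_j$ independent standard normal. For $\lambda,\sigma>0$,
$$
\log\mathrm E\big(e^{-\lambda^2\|\bar X-\sigma\bar Y\|^2/2}\mid Y\big)
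=\frac12\log\frac\lambda{\sinh\lambda}-\frac{\sigma^2}2\sum_j\frac{\lambda^2y_j^2}{\lambda^2+\pi^2j^2}.
$$
By the strong law and summation by parts, the sum is almost surely asymptotic to $\lambda/2$. The right side is thus $-\{1+o(1)\}\lambda(1/2+\sigma^2/4)$ as $\lambda\to\infty$, uniformly in $\sigma$.

Suppose that $r>1-\varepsilon$. Round $\|\bar X\|/\|\bar Y\|$ up to a number $\sigma_k=(1+\varepsilon)^k$, $k\in\mathbb Z$. Then
$$
\|\bar X-\sigma_k\bar Y\|^2\le u_k:=\sigma_k^2V\{(2\varepsilon)^{1/2}+\varepsilon\}^2 .
$$
Apply Chernoff's bound with $\lambda=(1/2+\sigma_k^2/4)/u_k$, which tends to infinity uniformly in $k$. The $k$th event has conditional probability at most
$$
\exp\Big[-\{1-o(1)\}\frac{c_k}{4V\varepsilon}\Big],\qquad c_k=\Big(\frac1{2\sigma_k}+\frac{\sigma_k}4\Big)^2\ge\frac12 .
$$
Since $\sum_ke^{-c_k}=O(1/\varepsilon)$, these bounds sum to at most $\exp[-\{1-o(1)\}/(8V\varepsilon)]$. ∎

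*Proof of Theorem 2.* (i) The limit follows from Theorem 1 and Proposition 1. Hodges and Lehmann [9] proved that
$$
\operatorname{eff}(f)=12\operatorname{var}(f)\Big(\int f^2\Big)^2\ge\frac{108}{125}
$$
for every density $f$ with finite variance, with equality for $f(x)=\frac34(1-x^2)_+$. It remains to identify the support.

Equal mixtures of this parabola and a translate attain every value in $[108/125,\infty)$. Convolve such a mixture with a narrow logistic density. The result $f$ has nearly the same efficiency, and is smooth and positive, with exponential tails and bounded $f'/f$.

Let $S$ be the stationary ergodic diffusion $dS=\{f'/(2f)\}(S)\,dt+dW$, whose invariant density is $f$. Let $\ell_T$ be its occupation density on $[0,T]$, normalized to integrate to one. The ergodic theorem gives $\operatorname{var}(\ell_T)\to\operatorname{var}(f)$ almost surely. It also gives $\ell_T(x)\to f(x)=\mathrm E\ell_T(x)$ in mean, for almost every $x$.

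By Tanaka's formula and the boundedness of the drift, $\mathrm E\ell_T(x)^4\le C$ for all $x$ and $T\ge1$. Hence $\ell_T(x)\to f(x)$ in mean square, and Hölder's inequality gives $\mathrm E\ell_T(x)^2\le Cf(x)^{2/3}$. Dominated convergence yields $\mathrm E\|\ell_T-f\|_2^2\to0$. Thus $\operatorname{eff}(\ell_T)\to\operatorname{eff}(f)$ in probability.

By Girsanov's theorem, the law of $S-S_0$ on $[0,T]$ is absolutely continuous with respect to Wiener measure. The efficiency is unchanged by translation and Brownian scaling. Therefore $\operatorname{eff}(\ell)$ lies in every neighbourhood of $\operatorname{eff}(f)$ with positive probability.

(ii) By Theorem 1 and Proposition 1, we need $VJ_a^2>1$ for $a=\Phi^{-1}$. This is the Chernoff–Savage inequality, and we recall the argument of Gastwirth and Wolff [8]. Put $\zeta=\Phi^{-1}\circ F_Y$, so that $J_a=\int\zeta'\ell$. Then
$$
\frac1{J_a}\le\int\frac{\ell}{\zeta'}\,dz=\int\phi(\zeta)\,dz=\int z\,\zeta\,\ell\,dz<V^{1/2}.
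$$
Both inequalities are Cauchy–Schwarz. The second is strict because $\zeta$ is unbounded on a bounded interval and so is not affine. ∎

### S6 Proof of Theorem 3

Suppose that a path $g$ has occupation density at most $C$. For any path $f$,
$$
1-\mathcal T(f,g)\le16C\int_0^1|f-g|\,dt. \tag{18}
$$
Indeed, a pair of times that is not concordant satisfies $|g_t-g_{t'}|\le2\max(|f_t-g_t|,|f_{t'}-g_{t'}|)$. Such pairs have measure at most $8C\int|f-g|$.

(i) Use S4 with $v=1$. By (15) and (18), $1-\tau\le17\|L\|_\infty\Lambda^{-1/2}$ with $Q$-probability tending to one, and $H\sim\Lambda/2$. Inequality (13) gives the lower bound on the probability.

For the upper bound, almost surely there are positive rationals $t_0,z_0,K$ such that $|B|\le z_0$ on $[0,t_0]$ and $L\ge1/K$ on $[-z_0,z_0]$. Counting discordant pairs gives
$$
\int_0^1|F_X(X_t)-F(B_t)|\,dt\le(1-\tau)/2 .
$$
Define $\chi$ by truncating $F_X$ to $[F(-z_0),F(z_0)]$ and then applying $F^{-1}$. On $\{\tau>1-\varepsilon\}$, we have $\int_0^{t_0}|\chi(X_t)-B_t|\,dt\le K\varepsilon$.

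We may restrict to paths $X$ that are good in the sense of S3, since the rest have probability $O\{\exp(-c\varepsilon^{-3})\}$. Then $\chi:[-R,R]\to[-z_0,z_0]$ is nondecreasing and $KR$-Lipschitz. These functions have a deterministic uniform $\varepsilon$-net of size $\exp\{O(\varepsilon^{-1}\log\varepsilon^{-1})\}$.

Fix $(t_0,z_0,K)$. Let $E_\varepsilon$ be the event that $X$ is good and $\int_0^{t_0}|\tilde\chi(X_t)-B_t|\,dt\le(K+1)\varepsilon$ for some $\tilde\chi$ in the net. Condition on $X$. By Anderson's inequality, a shifted ball has no larger Gaussian measure than the centred ball. The centred $L^1$ ball of radius $(K+1)\varepsilon$ has probability at most $\exp(-c\varepsilon^{-2})$ for small $\varepsilon$. Both facts can be found in [1].

A union bound gives $\mathrm{pr}(E_\varepsilon)\le\exp(-c\varepsilon^{-2}/2)$ for small $\varepsilon$. By Markov's inequality and the Borel–Cantelli lemma along $\varepsilon=1/k$, almost surely $\mathrm{pr}_Y(E_\varepsilon)\le\exp(-c\varepsilon^{-2}/4)$ for all large $k$. There are countably many triples $(t_0,z_0,K)$, so monotonicity in $\varepsilon$ completes the proof of (i).

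(ii) Give both paths drift $\mu$. The resulting law $Q$ has relative entropy $\mu^2$. Let $N_t$ be the measure of the set of $t'$ with $(X_{t'}-X_t)(t'-t)\le0$. Minkowski's inequality gives
$$
(\mathrm E_QN_t^2)^{1/2}\le2\int_0^\infty\Phi(-\mu u^{1/2})^{1/2}du=C\mu^{-2}.
$$
Moreover $|F_X(X_t)-t|\le N_t$, and the same statements hold for $Y$. In a discordant pair, one of the two paths disagrees with the time order. Hence $\mathrm E_Q(1-\tau)\le C\mu^{-2}$ and, by (1), $\mathrm E_Q(1-\rho)\le C\mu^{-4}$. Take $\mu^2$ to be a large multiple of $\varepsilon^{-1}$ or $\varepsilon^{-1/2}$, respectively. Markov's inequality and (13) give both lower bounds on the probabilities.

Conversely, divide $[0,1]$ into $n$ equal intervals. By Brownian scaling, their Kendall coefficients $\tau_1,\dots,\tau_n$ are independent copies of $\tau$, and $1-\tau\ge n^{-2}\sum_j(1-\tau_j)$. Since $\mathrm E\tau=0$, we have $\mathrm Ee^{-(1-\tau)}=e^{-c}$ for some $c>0$. Thus
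$$
\mathrm{pr}(\tau>1-\varepsilon)\le\exp(n^2\varepsilon-cn).
$$
The choice $n=\lfloor c/(2\varepsilon)\rfloor$ gives the upper bound for $\tau$.

Finally, apply (18) to the two rank processes, whose occupation densities are bounded by one. With (1), this gives $1-\tau\le16\{(1-\rho)/6\}^{1/2}$. The upper bound for $\rho$ follows from that for $\tau$. ∎
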